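# Worst-Case Nearest-Neighbor Radii under Arbitrary Mixing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Hou and Lin proved that, under geometric strong mixing, the $p$th moment of the $k$-nearest-neighbor radius at a fixed point has order $(k/n)^{p/s}$ when $k\gtrsim\log n$, where $s$ is the local dimension. We extend this to every $k$, every mixing rate, and the largest radius over any number of query points. Dependence replaces $k$ by $k+h_n$, for an explicit quantity $h_n$, and adds one remainder term. For each mixing rate, a single stationary sequence gives a corresponding lower bound at all sample sizes. The bounds match for all rates when $p\le s$, and for all $p$ under polynomial, stretched exponential or geometric mixing. Under geometric mixing, the condition $k\gtrsim\log n$ is necessary at one point, and the threshold over the whole support is $(\log n)^2$. For the whole support we also find the sharp leading constant.

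## 1 Introduction

The distance from a query point to its $k$th nearest neighbor is the bandwidth of a nearest-neighbor method, and its moments govern the bias. For independent observations with local dimension $s$, it has order $(k/n)^{1/s}$ [2]. When queries are numerous or depend on the data, the relevant quantity is the largest radius over a set of queries.

Gao, Hou and Lin [5] showed that the independent-sample order persists at a fixed query under geometric $\alpha$-mixing, provided $K_0\log n\le k\le\kappa n$. They leave open whether the restriction $k\gtrsim\log n$ is needed. Their moment bounds do not cover slower mixing, and they treat several queries only through a union bound. We therefore ask:

> *How large can nearest-neighbor radii be when only the marginal law and a mixing rate are known?*

Suppose that the mixing coefficients satisfy $\alpha_m\le a_m$, with $a_0=1$, and that there are at most $M\in\{1,2,\dots,\infty\}$ queries. The answer is governed by

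$$
h_n(M):=\max_{1\le m\le n}\ m\log\Big(1+\min\Big\{M,\frac{n\,a_{m-1}}{m}\Big\}\Big).\tag{1}
$$

**Our contributions.**

1. We prove *tail and moment bounds* at the scale $((k+h_n(M))/n)^{1/s}$ for all $1\le k\le n$, all $M$ and all mixing rates. Neither stationarity nor summable coefficients are required.

2. We construct *one stationary $\beta$-mixing sequence* with the prescribed marginal and mixing rate that attains this scale for all $n$, $k$ and $M$.

3. We deduce the *exact worst-case order* $((k+h_n(M))/n)^{p/s}+a_n$ of the $p$th moment, under a mild condition on the rate when $p>s$. This gives a necessary and sufficient condition on $k$ for the independent-sample order.

4. Under geometric mixing we find the *sharp constant* for the largest radius over the support, for every $k=o(n)$.

### 1.1 Related work

**Nearest-neighbor radii and coverage.** The closest work is [5]. For geometric mixing, an upper bound at one point for small $k$ follows from that paper by monotonicity. Its union bound also gives the scale $((k+\log^2n)/n)^{1/s}$ in probability over the support. In the geometric case, what is new here is the lower bounds and the sharp constant.

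For $k=1$, the largest radius over the support is the Hausdorff distance between the sample and the support. Kallel and Louhichi [7] study it for stationary sequences, and Aaron, Doukhan and Reboul [1] give rates for related set estimators. Louhichi [8] obtains the independent-sample rate under $\beta$-mixing together with a local dependence condition, or under a positive minimal index. Our lower bound shows that geometric $\beta$-mixing alone does not give that rate. For independent samples, Penrose [11] finds the first-order behavior of the largest $k$-NN radius. Theorem 5 is a worst-case counterpart of his result.

**Techniques for mixing sequences.** Bernstein and maximal inequalities under geometric mixing are given in [10, 3]. The exponent $\gamma/(1+\gamma)$ that we obtain for polynomial mixing also occurs in Yu's uniform laws for slowly $\beta$-mixing sequences [13]. We borrow the use of random signs in covariance inequalities from Rio [12, Chapter 1]. Our construction combines state-dependent holding times, as in the examples of Doukhan, Massart and Rio [4], with Matheron's dead leaves model [9]. The main new step in the upper bounds is to truncate the block counts of each ball at its own level, and to bound the number of balls that need a high level.

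## 2 Setup

Let $[X_{n,i}:1\le i\le n,\ n\ge1]$ be a triangular array in $\mathbb R^d$ whose entries all have law $\mu$. Write $S$ for the support of $\mu$ and $B(x,r)$ for a closed Euclidean ball.

**Strong mixing with a prescribed rate.** For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let
$$\alpha(\mathcal A,\mathcal B)=\sup\{|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|:A\in\mathcal A,\ B\in\mathcal B\}.$$
As in [5], put
$$
\alpha_m=\sup_{n>m}\ \max_{1\le j\le n-m}\alpha\big(\sigma(X_{n,i}:i\le j),\ \sigma(X_{n,i}:i\ge j+m)\big).
$$
A *rate* is a sequence $1=a_0\ge a_1\ge\cdots$ tending to zero. We write $\mathcal P(\mu,a)$ for the class of arrays with marginal $\mu$ and $\alpha_m\le a_m$ for all $m\ge1$.

A stationary sequence defines an array by $X_{n,i}=X_i$. Its coefficient $\beta_m$ is the total variation distance between the joint law of $((X_i)_{i\le0},(X_i)_{i\ge m})$ and the product of the two marginal laws. In particular $\alpha_m\le\beta_m$.

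**Nearest-neighbor radii.** Let $R_{n,k}(x)$ be the $k$th smallest of the distances $\|X_{n,i}-x\|$, $1\le i\le n$. Thus $R_{n,k}(x)>r$ exactly when $B(x,r)$ holds fewer than $k$ observations. For a nonempty deterministic set $Q$, define
$$R_{n,k}(Q):=\sup_{x\in Q}R_{n,k}(x).$$
This is measurable because the radius is $1$-Lipschitz in $x$. When $M=\infty$, the condition $|Q|\le M$ is no restriction.

## 3 Main results

### 3.1 Assumptions

We use the geometric conditions of [5], with common constants over a set $Q$. Fix $s,r_0,c_-,c_+,D>0$.

**Assumption 1 (Lower mass on $Q$).** $\mu(B(x,r))\ge c_-r^s$ for $x\in Q$ and $0<r\le r_0$.

**Assumption 2 (Upper mass on $Q$).** $\mu(B(x,r))\le c_+r^s$ for $x\in Q$ and $0<r\le r_0$.

**Assumption 3 (Compact support).** The diameter of $S$ is at most $D$.

**Interpretation of $h_n(M)$.** The mixing constraint allows a sequence to repeat, for $m$ steps, every value in a region of mass about $a_{m-1}$. A ball of mass $w$ in that region is then missed with probability about $e^{-nw/m}$. The region holds roughly $na_{m-1}/m$ balls of the relevant size, and at most $M$ of them are queried. Formula (1) is the value of $nw$ at which one queried ball is likely to be missed, for the worst choice of $m$.

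### 3.2 Non-asymptotic upper bound

**Theorem 1 (Tail bound).** *Suppose that Assumption 1 holds on $Q$ and that $|Q|\le M$. For every array in $\mathcal P(\mu,a)$, all $1\le k\le n$, every integer $J\ge1$ and every $0<r\le r_0$,*
$$
\mathrm P\big(R_{n,k}(Q)>3r\big)\le\Big(\frac{4000\,J\,(k+h_n(M))}{c_-\,n\,r^s}\Big)^J+(J-1)\,a_{\lfloor n/(2J)\rfloor}.
$$

The remainder involves a lag proportional to $n$, and it is multiplied neither by $n$ nor by the number of queries. This is what makes the resulting moment bound sharp under slow mixing.

**Theorem 2 (Moment upper bound).** *In the setting of Theorem 1, suppose also that Assumption 3 holds. Let $p>0$ and $J=\lfloor p/s\rfloor+1$. Then for all $1\le k\le n$,*
$$
\mathrm E\big[R_{n,k}(Q)^p\big]\le C\Big[\Big(\frac{k+h_n(M)}n\Big)^{p/s}+a_{\lfloor n/(2J)\rfloor}\Big],
$$
*where $C$ depends only on $(p,s,c_-,r_0,D)$.*

### 3.3 Matching non-asymptotic lower bound

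**Theorem 3 (Lower bound).** *Suppose that Assumptions 1 and 2 hold on $S$. Fix $x_0\in S$ and a rate $a$. There is a strictly stationary sequence with marginal $\mu$ and $\beta_m\le a_m$ for all $m\ge1$ that has the following property. For every $n$ and $M$ there is a set $Q$, with $x_0\in Q\subseteq S$ and $|Q|\le M$, such that for all $1\le k\le n$ and $p>0$,*
$$
\mathrm E\big[R_{n,k}(Q)^p\big]\ge c\Big[\Big(\frac{k+h_n(M)}n\Big)^{p/s}+a_{2n}\Big].
$$
*Here $c>0$ depends only on $(p,s,c_-,c_+,r_0)$. For $M=1$, only Assumption 2 at $x_0$ is needed.*

For fixed $p$ and $x_0\in S$, define the worst-case moment
$$
W_{n,k}(M):=\sup\big\{\mathrm E[R_{n,k}(Q)^p]:\ \text{array in }\mathcal P(\mu,a),\ x_0\in Q\subseteq S,\ |Q|\le M\big\}.
$$
The case $M=1$ concerns the radius at $x_0$ studied in [5]. The case $M=\infty$ concerns $R_{n,k}(S)$.

**Theorem 4 (Exact-order characterization).** *Suppose that Assumption 3 holds, and that Assumptions 1 and 2 hold on $S$ (only at $x_0$ if $M=1$). Suppose that at least one of the following holds:*

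*(i) $p\le s$;  (ii) $a_m\lesssim m^{-p/s}$;  (iii) $a_m\lesssim a_{2m}$.*

*Then, uniformly in $1\le k\le n$ and $M$,*
$$
W_{n,k}(M)\asymp\Big(\frac{k+h_n(M)}n\Big)^{p/s}+a_n .
$$
*Consequently $W_{n,k}(M)\asymp(k/n)^{p/s}$ if and only if $k\gtrsim h_n(M)+na_n^{s/p}$. For all $p,\gamma,\kappa>0$ and $n\ge2$, the orders are as follows.*

| Rate $a_m$ | Order of $W_{n,k}(M)$ |
|---|---|
| $e^{-\gamma m^\kappa}$ | $\Big(\dfrac{k+(\log n)^{1/\kappa}\log(1+\min\{M,n\})}{n}\Big)^{p/s}$ |
| $(1+m)^{-\gamma}$ | $\Big(\dfrac{k+n^{1/(1+\gamma)}}{n}\Big)^{p/s}+n^{-\gamma}$ |

The case $\kappa=1$, $M=1$ recovers the moment upper bound of [5] and shows that its condition $k\gtrsim\log n$ is necessary. Over the whole support the threshold is $(\log n)^2$.

Under polynomial mixing the threshold is $n^{\max\{1/(1+\gamma),\,1-\gamma s/p\}}$. It does not depend on $M$, so passing from one query to the whole support costs only a constant factor in the worst case.

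### 3.4 Sharp constant under geometric mixing

For $\xi\ge k>0$, let
$$I(\xi,k):=\xi-k-k\log(\xi/k)=\int_k^\xi(1-k/u)\,du,$$
and set $I(\xi,0)=\xi$. Let $\tau_{n,k}$ be the unique solution $\xi>k$ of
$$I(\xi,k)=\frac{(\log n)^2}{4\gamma}.\tag{2}$$

**Theorem 5 (Sharp constant).** *Suppose that Assumptions 1 and 2 hold on $S$ and that Assumption 3 holds. Let $a_m=e^{-\gamma m}$, $p>0$ and $1\le k=k_n=o(n)$. Then*
$$
(1-o(1))\Big(\frac{\tau_{n,k}}{c_+n}\Big)^{p/s}\le W_{n,k}(\infty)\le(1+o(1))\Big(\frac{\tau_{n,k}}{c_-n}\Big)^{p/s}.
$$
*The sequence of Theorem 3 attains the lower bound.*

For the uniform law on a compact smooth submanifold without boundary, $c_+/c_-$ can be made arbitrarily close to one by decreasing $r_0$. The theorem is then an asymptotic equivalence. For independent samples, away from boundary effects, the corresponding equation has $\log n$ on the right of (2) [11].

For example, the uniform law on the unit sphere in $\mathbb R^3$ has $\mu(B(x,r))=r^2/4$ for $x\in S$ and $r\le2$. The worst-case expected Hausdorff distance is therefore asymptotic to $(\log n)/\sqrt{\gamma n}$, compared with $2\sqrt{(\log n)/n}$ under independence.

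## 4 Discussions and limitations

**Sample-dependent queries.** The case $M=\infty$ controls every query in $S$, including queries chosen after seeing the data. In particular, it bounds the longest edge of the $k$-NN graph by $R_{n,k+1}(S)$.

**Worst case and particular models.** The lower bounds describe what can be deduced from a mixing rate alone. Models that do not linger in small balls can do better, as in [8].

**What remains open.** If $p>s$ and the rate satisfies neither (ii) nor (iii), Theorems 2 and 3 differ by a constant factor in the lag of the remainder. We have not found the sharp constant at a single point when $k=O(\log n)$, or under polynomial mixing.

## A Proofs

We write $X_t$ for $X_{n,t}$. The only mixing result that we quote is Ibragimov's inequality [6]: if $U$ is $\mathcal A$-measurable, $V$ is $\mathcal B$-measurable and both are bounded, then
$$|\mathrm{Cov}(U,V)|\le4\,\alpha(\mathcal A,\mathcal B)\,\|U\|_\infty\|V\|_\infty.\tag{3}$$

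The upper bounds rest on two lemmas. The first extends (3) to finite families at no cost in their size.

**Lemma 1.** *Let $U_1,\dots,U_K$ be $\mathcal A$-measurable and let $V_1,\dots,V_K$ be $\mathcal B$-measurable, with $\sum_i|U_i|\le C_U$ and $\sum_i|V_i|\le C_V$. Write $\alpha=\alpha(\mathcal A,\mathcal B)$. Then*
$$
\sum_i\mathrm{Cov}(U_i,V_i)\le4\alpha C_UC_V,\qquad
\mathrm E\max_i\big|\mathrm E[V_i\mid\mathcal A]-\mathrm EV_i\big|\le4\alpha C_V .
$$

*Proof.* For signs $\sigma_i\in\{\pm1\}$, apply (3) to $\sum_i\sigma_iU_i$ and $\sum_i\sigma_iV_i$. Averaging over independent uniform signs gives the first bound.

For the second, let $Z_i=\mathrm E[V_i\mid\mathcal A]-\mathrm EV_i$. For fixed signs,
$$\mathrm E\Big|\sum_i\sigma_iZ_i\Big|=\mathrm{Cov}\Big(\operatorname{sign}\sum_i\sigma_iZ_i,\ \sum_i\sigma_iV_i\Big)\le4\alpha C_V.$$
For every $j$ we also have $|Z_j|=|\mathrm E_\sigma[\sigma_j\sum_i\sigma_iZ_i]|\le \mathrm E_\sigma|\sum_i\sigma_iZ_i|$. Take the maximum over $j$ and then the expectation. ∎

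The second lemma assigns a truncation level $\ell_i$ to each set and shows that few levels are large.

**Lemma 2.** *Consider an array in $\mathcal P(\mu,a)$. Let $A_1,\dots,A_K$ be Borel sets with $\mu(A_i)\ge w>0$, such that no point lies in more than $\Delta$ of them. Let $I_1,\dots,I_\nu\subseteq\{1,\dots,n\}$ be blocks of $b$ consecutive indices with $\min I_{u+1}-\max I_u\ge g\ge1$, and put $T=\nu b$. Fix $\varepsilon\in(0,1/3)$ and $\lambda>0$, put $\ell_*=\lceil bw/\varepsilon\rceil$, and suppose that*
$$0<H\le(1-e^{-\lambda})(1-3\varepsilon)Tw-\lambda k .$$
*Then there are deterministic integers $\ell_i\in[\ell_*,\max\{\ell_*,b\}]$ such that*
$$
\#\{i:\ell_i>\ell\}\le\frac{4\Delta^2\,b\,a_\ell}{\varepsilon\,\ell\,w}\qquad\text{for every integer }\ell\ge\ell_*,\tag{4}
$$
*and*
$$
\mathrm P\Big(\min_i\#\{t\in I_1\cup\dots\cup I_\nu:X_t\in A_i\}<k\Big)\le\frac{4\Delta a_g}{\varepsilon w}+\sum_{i=1}^Ke^{-H/\ell_i}.\tag{5}
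$$

*Proof.* Put $f_i=(w/\mu(A_i))\mathbf 1_{A_i}$ and $N_{u,i}=\sum_{t\in I_u}f_i(X_t)$. Then $0\le f_i\le\mathbf 1_{A_i}$, $\mathrm Ef_i(X_t)=w$ and $\sum_if_i\le\Delta$.

*Step 1 (truncation levels).* Any finitely many numbers $y_t\in[0,1]$ satisfy
$$\Big(\sum_t y_t-1\Big)_+\le\sum_{t<t'}y_ty_{t'}.$$
To see this, take expectations in $Z-1\le\binom Z2$, where $Z$ is a sum of independent Bernoulli variables with means $y_t$.

Apply this inequality to each residue class modulo $\ell$ in each block. We obtain
$$
e_i(\ell):=\sum_u\mathrm E(N_{u,i}-\ell)_+\le\sum_{(t,t')\in\mathcal T_\ell}\big(w^2+\mathrm{Cov}(f_i(X_t),f_i(X_{t'}))\big),
$$
where $\mathcal T_\ell$ consists of the pairs $t<t'$ in a common block whose difference is a multiple of $\ell$. There are at most $Tb/\ell$ such pairs. For $\ell\ge\ell_*$, the terms $w^2$ therefore total at most $\varepsilon Tw$.

Let $\ell_i$ be the least integer $\ell\ge\ell_*$ with $e_i(\ell)\le2\varepsilon Tw$. Since $e_i(\ell)=0$ for $\ell\ge b$, we have $\ell_i\le\max\{\ell_*,b\}$.

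If $\ell_i>\ell\ge\ell_*$, the covariances for the index $i$ total more than $\varepsilon Tw$. Sum over all such $i$, and apply the first bound of Lemma 1 to each pair $(t,t')$, whose lag is at least $\ell$. This gives
$$\varepsilon Tw\,\#\{i:\ell_i>\ell\}\le\frac{Tb}{\ell}\cdot4\Delta^2a_\ell,$$
which is (4).

*Step 2 (conditional means).* Let $V_{u,i}=\min\{N_{u,i},\ell_i\}$. Then $\sum_u\mathrm EV_{u,i}\ge(1-2\varepsilon)Tw$ and $\sum_iV_{u,i}\le\Delta b$. Let $\mathcal G_u$ be generated by the first $u$ blocks, with $\mathcal G_0$ trivial, and put
$$\Gamma_i=\sum_u\mathrm E[V_{u,i}\mid\mathcal G_{u-1}].$$
By the second bound of Lemma 1,
$$\mathrm E\sum_u\max_i\big|\mathrm E[V_{u,i}\mid\mathcal G_{u-1}]-\mathrm EV_{u,i}\big|\le4\Delta Ta_g.$$
By Markov's inequality, outside an event of probability at most $4\Delta a_g/(\varepsilon w)$ we have $\Gamma_i\ge(1-3\varepsilon)Tw$ for all $i$ simultaneously.

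*Step 3 (exponential bound).* Since $0\le V_{u,i}\le\ell_i$, convexity gives
$$\mathrm E[e^{-\lambda V_{u,i}/\ell_i}\mid\mathcal G_{u-1}]\le\exp\big(-(1-e^{-\lambda})\mathrm E[V_{u,i}\mid\mathcal G_{u-1}]/\ell_i\big).$$
Successive conditioning yields
$$\mathrm E\exp\Big(\frac{(1-e^{-\lambda})\Gamma_i-\lambda\sum_uV_{u,i}}{\ell_i}\Big)\le1.$$
Hence
$$\mathrm P\Big(\sum_uV_{u,i}<k,\ \Gamma_i\ge(1-3\varepsilon)Tw\Big)\le e^{-H/\ell_i}.$$
The number of visits to $A_i$ in the blocks is at least $\sum_uV_{u,i}$. A union bound and Step 2 give (5). ∎

### A.1 Proof of Theorem 1

Put $h=h_n(M)$ and $w=c_-r^s\le1$. We may assume that
$$nw\ge4000J(k+h),\tag{6}$$
since otherwise the bound exceeds one.

Choose a maximal set of points $x_1,\dots,x_K\in Q$ with pairwise distances greater than $2r$. The balls $A_i=B(x_i,r)$ are disjoint and have mass at least $w$, so $K\le\min\{M,1/w\}$. Every point of $Q$ is within $2r$ of some $x_i$. Thus $R_{n,k}(Q)\le3r$ whenever every $A_i$ holds at least $k$ observations.

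*Step 1 (block length).* Taking $m=1$ in (1) gives $h\ge\log2$ and $K\le\min\{M,n\}\le e^h$. Let $b=\lceil2h\rceil$, so that $b\le4h\le n$. Taking $m=b$ in (1) gives
$$\min\{M,na_{b-1}/b\}\le e^{h/b}-1\le e^{1/2}-1<1.$$
As $M\ge1$, the minimum equals its second entry. Since $e^{h/b}-1\le2h/b$, we conclude that
$$a_b\le a_{b-1}\le2h/n.\tag{7}$$

*Step 2 (one window).* Let $n'=\lfloor n/(2J)\rfloor$. By (6), $n'\ge n/(4J)\ge2b$. In any window of $n'$ consecutive indices, take $\nu=\lfloor n'/(2b)\rfloor$ alternate blocks of length $b$. Then $T\ge n'/4\ge n/(16J)$.

Apply Lemma 2 with $\Delta=1$, $g=b$, $\varepsilon=1/6$, $\lambda=1$ and
$$H=\frac{nw}{64J}\ge8h.$$
This $H$ is admissible: (6) gives $Tw\ge250k$, so $(1-e^{-1})Tw/2-k\ge Tw/4\ge H$.

First consider the indices with $\ell_i>\ell_*$. For $\ell_*<m\le b$, (4) and (6) give
$$
\#\{i:\ell_i\ge m\}\le\frac{24\,b\,a_{m-1}}{(m-1)w}\le\frac{192h}{nw}\cdot\frac{na_{m-1}}m\le\frac{na_{m-1}}m .
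$$
This count is also at most $M$, so by (1) it is at most $e^{h/m}$. Hence the $j$th largest of these levels is at most $h/\log j$ for $j\ge2$. The largest is at most $b\le4h$. In both cases the $j$th largest is at most $4h/(1+\log j)$. Therefore
$$
\sum_{i:\ell_i>\ell_*}e^{-H/\ell_i}\le e^{-H/(4h)}\sum_{j\ge1}j^{-H/(4h)}\le2e^{-H/(4h)}\le\frac{8h}H .
$$

The remaining indices contribute at most $Ke^{-H/\ell_*}$. If $\ell_*=1$, this is at most $e^{h-H}\le e^{-H/2}\le2/H\le4h/H$. If $\ell_*\ge2$, then $\ell_*\le12bw\le48hw$, and the contribution is at most $\ell_*/(wH)\le48h/H$.

Say that the window *fails* if some $A_i$ holds fewer than $k$ of its observations. By (5) and (7), the probability of failure is at most
$$\frac{48h}{nw}+\frac{56h}{H}\le\frac{4000Jh}{nw}=:\varphi\le1.$$

*Step 3 ($J$ windows).* For $1\le j\le J$, let $F_j$ be the event that the window $\{(2j-2)n'+1,\dots,(2j-1)n'\}$ fails. The definition of mixing gives
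$$\mathrm P(F_1\cap\dots\cap F_j)\le\varphi\,\mathrm P(F_1\cap\dots\cap F_{j-1})+a_{n'}\qquad(2\le j\le J).$$
The event $R_{n,k}(Q)>3r$ forces all $J$ windows to fail. Its probability is therefore at most $\varphi^J+(J-1)a_{n'}$. ∎

### A.2 Proof of Theorem 2

Assumption 1 implies $Q\subseteq S$, so $R_{n,k}(Q)\le D$ almost surely. Put $\rho=(k+h_n(M))/n$. For $0<r\le D$, apply Theorem 1 at the radius $r\min\{1/3,r_0/D\}$. This gives
$$\mathrm P(R_{n,k}(Q)>r)\le\min\{1,(C_1\rho/r^s)^J\}+Ja_{\lfloor n/(2J)\rfloor},$$
where $C_1$ depends only on $(J,s,c_-,r_0,D)$. Multiply by $pr^{p-1}$ and integrate over $(0,D]$. Since $sJ>p$,
$$
\mathrm E[R_{n,k}(Q)^p]\le\frac{sJ}{sJ-p}(C_1\rho)^{p/s}+JD^pa_{\lfloor n/(2J)\rfloor}.\qquad∎
$$

### A.3 Proof of Theorem 3

**Construction.** Let $Y\sim\mu$. Apply the distribution function of $\|Y-x_0\|$ to this variable, randomizing uniformly across each jump. This gives a variable $U$ that is uniform on $(0,1)$ and satisfies
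$$U\le\mu\big(B(x_0,\|Y-x_0\|)\big).\tag{8}$$
Let $\pi$ be the law of $(Y,U)$, and write $z=z(u)=-\log|1-2u|$. Then $z(U)$ is standard exponential. Under the measure $e^z\pi$, the variable $z$ is therefore distributed as Lebesgue measure on $(0,\infty)$. Half of this measure comes from $\{u<1/2\}$ and half from $\{u>1/2\}$.

Define
$$L(z)=1+\#\{m\ge1:z<a_m/2\}.$$
This is finite for $z>0$. For $m\ge1$, we have $L(z)>m$ exactly when $z<a_m/2$.

Take a Poisson process of atoms $(t,y,u)$ in $\mathbb R\times\mathbb R^d\times(0,1)$ with intensity
$$\frac{e^{z}}{L(z)}\,dt\,\pi(dy,du).$$
An atom *covers* the integer $i$ if $t\le i<t+L(z)$. The marks $(y,u)$ of the atoms covering $i$ form a Poisson process with intensity $e^z\pi$. Almost surely exactly one of them has the smallest $z$, and its mark has law $e^{-z}e^z\pi=\pi$. Let $X_i$ be its $y$-coordinate. The sequence $(X_i)_{i\in\mathbb Z}$ is strictly stationary with marginal $\mu$.

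**Mixing rate.** Fix $m\ge1$, and let $\Pi^0$ be the set of atoms covering both $0$ and $m$. Its expected size is
$$\int_0^\infty\frac{(L(z)-m)_+}{L(z)}\,dz\le\frac{a_m}2 .$$
Among the other atoms, let $\Pi^-$ consist of those covering an integer $\le0$, and $\Pi^+$ of those covering an integer $\ge m$. These three families lie in disjoint regions, so they are independent.

The past $(X_i)_{i\le0}$ is a function of $(\Pi^-,\Pi^0)$, and the future $(X_i)_{i\ge m}$ is a function of $(\Pi^+,\Pi^0)$. In the second function, replace $\Pi^0$ by an independent copy. The result has the law of the future and is independent of the past. It equals the true future unless $\Pi^0$ or its copy is nonempty. Hence $\beta_m\le a_m$.

**Balls with few atoms.** Call an atom *active* if it covers an integer in $\{1,\dots,n\}$, that is, if $t\in(1-L(z),n]$. Put
$$\eta_0=\min\Big\{r_0^s,\frac1{6c_+}\Big\},\qquad\eta=\frac{c_-\eta_0}{4^sc_+}.$$

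**Lemma 3.** *Let $1\le m\le n$ and $0<r^s\le\eta a_{m-1}$. There are at least $\eta a_{m-1}/r^s$ disjoint balls of radius $r$ with centers in $S$, one of them centered at $x_0$, with the following property. The active atoms whose $y$-coordinates lie in these balls form independent Poisson processes, each of total mean at most*
$$e^{a_{m-1}/2}\,(1+n/m)\,c_+r^s.\tag{9}$$

*Proof.* Write $\bar a=a_{m-1}$ and $R=(\eta_0\bar a)^{1/s}\le r_0$. Then $\mu(B(x_0,R))\le\bar a/6$, and $r\le R/4$ because $c_-\le c_+$.

Choose a maximal subset of $S\cap B(x_0,R/2)$ that contains $x_0$ and has pairwise distances greater than $2r$. The balls of radius $2r$ around its points cover $S\cap B(x_0,R/2)$. Its size is therefore at least
$$\frac{c_-(R/2)^s}{c_+(2r)^s}=\frac{\eta\bar a}{r^s}.$$
The balls of radius $r$ around its points are disjoint and lie in $B(x_0,R)$.

By (8), $\pi$-almost every mark with $y\in B(x_0,R)$ has $u\le\bar a/6$. For such a mark, $z\le-\log(1-\bar a/3)<\bar a/2$, so $L(z)\ge m$. The marks of active atoms have intensity $e^z\frac{n+L(z)-1}{L(z)}\pi$, which gives (9). Independence follows from disjointness. ∎

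We now prove three lower bounds, for a set $Q\ni x_0$ chosen in the first. Their average gives the theorem.

*The term $h_n(M)$.* Let $m$ attain the maximum $h=h_n(M)$ in (1), and put $v=\min\{M,na_{m-1}/m\}>0$. Set
$$K=\lceil\sqrt v\,\rceil\le M,\qquad r^s=\min\Big\{\eta,\frac1{8c_+}\Big\}\frac hn .$$
Since $\log(1+v)\le\min\{v,\sqrt v\}$, we have $na_{m-1}/h\ge v/\log(1+v)\ge\max\{1,\sqrt v\}$. Lemma 3 therefore applies and provides at least $K$ balls. Let $Q$ consist of $K$ of their centers, including $x_0$.

The mean (9) is at most
$$\frac{4n}{m}c_+r^s\le\frac12\log(1+v)\le\log(1+K).$$
So at least one of these $K$ balls has no active atom with probability at least $1-(1-\frac1{K+1})^K\ge\frac12$. Such a ball holds no observation. Thus $\mathrm E[R_{n,k}(Q)^p]\ge r^p/2$.

If $M=1$, then $K=1$ and no packing is needed. The same argument works with $\eta=\eta_0$, and it uses only Assumption 2 at $x_0$.

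*The term $k$.* We use the first-moment argument of [5]. If $r^s=\eta_0k/n$, the expected number of observations in $B(x_0,r)$ is at most $k/6$. Markov's inequality gives $\mathrm P(R_{n,k}(x_0)>r)\ge5/6$.

*The term $a_{2n}$.* Consider the atoms with $z<a_{2n}/2$. All of them have $L(z)>2n$. The number of them that have $u>1/2$ and cover all of $1,\dots,n$ is Poisson with mean
$$\frac12\int_0^{a_{2n}/2}\frac{L(z)-n+1}{L(z)}\,dz\ge\frac{a_{2n}}8.$$
The number of them that have $u<1/2$ and are active is an independent Poisson variable with mean at most $\frac12\cdot\frac32\cdot\frac{a_{2n}}2\le1$.

With probability at least $e^{-1}(1-e^{-a_{2n}/8})\ge a_{2n}/(16e)$, there is an atom of the first kind and none of the second. On this event, each of $X_1,\dots,X_n$ comes from an atom with $u>1/2$. By (8), they all lie outside $B(x_0,\eta_0^{1/s})$, whose mass is at most $1/6$. Hence $\mathrm E[R_{n,k}(x_0)^p]\ge\eta_0^{p/s}a_{2n}/(16e)$. ∎

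### A.4 Proof of Theorem 4

Let $J=\lfloor p/s\rfloor+1$, $n'=\lfloor n/(2J)\rfloor$ and $h=h_n(M)$. Since $a_{2n}\le a_n\le a_{n'}$, Theorems 2 and 3 reduce the first claim to
$$a_{n'}\lesssim(h/n)^{p/s}+a_{2n}.$$
Because $h\ge\log2$, this holds when $n$ is bounded, and for all $n$ under (ii). Under (iii), it follows by applying $a_m\lesssim a_{2m}$ a bounded number of times. Under (i), take $m=n'+1$ in (1) to get
$$h\ge(\log2)\min\{n'+1,\ na_{n'}\}\ge\frac{\log2}{2J}\,na_{n'}.$$
Then $a_{n'}\le a_{n'}^{p/s}\lesssim(h/n)^{p/s}$.

It remains to compute $h$ for the two rates in the table.

The rate $a_m=e^{-\gamma m^\kappa}$ satisfies (ii). Put $m_1=1+(\gamma^{-1}\log n)^{1/\kappa}$. The terms of (1) with $m\le m_1$ are at most $m_1\log(1+\min\{M,n\})$. Those with $m>m_1$ are at most $m\log(1+1/m)\le1$. Conversely, for large $n$ the choice $m=\lceil((2\gamma)^{-1}\log n)^{1/\kappa}\rceil$ gives $na_{m-1}/m\ge n^{1/3}$. Hence $h\asymp(\log n)^{1/\kappa}\log(1+\min\{M,n\})$.

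The rate $a_m=(1+m)^{-\gamma}$ satisfies (iii). Write $m=\xi n^{1/(1+\gamma)}$. The corresponding term of (1) is at most $n^{1/(1+\gamma)}\,\xi\log(1+\xi^{-1-\gamma})$, and $\xi\log(1+\xi^{-1-\gamma})$ is bounded on $(0,\infty)$. Conversely, $m=\lfloor n^{1/(1+\gamma)}\rfloor$ gives $h\ge m\log2$. Hence $h\asymp n^{1/(1+\gamma)}$. ∎

### A.5 Proof of Theorem 5

Write $h_*=(\log n)^2/(4\gamma)$ and $\tau=\tau_{n,k}$. From $\xi/2-k\le I(\xi,k)\le\xi-k$ we get $k+h_*\le\tau\le2(k+h_*)$, so $\tau=o(n)$. For $\delta\in(0,1)$, put $c_\delta=\delta-\log(1+\delta)>0$.

**Upper bound.** Fix $\delta\in(0,1)$, and fix $\varepsilon>0$ with $(1-3\varepsilon)(1+\delta)>1$. Define $w$ and $r$ by
$$w=c_-r^s=(1+\delta)^2\tau/n.$$
Then $w\ge1/n$, and $r\le r_0$ for large $n$.

Choose a maximal subset $\{x_1,\dots,x_K\}$ of $S$ with pairwise distances greater than $\delta r$, and let $A_i=B(x_i,r)$. By comparing volumes, no point lies in more than $\Delta=(1+2/\delta)^d$ of these balls. Hence $K\le\Delta/w\le\Delta n$. If every ball holds at least $k$ observations, then $R_{n,k}(S)\le(1+\delta)r$.

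Apply Lemma 2 with
$$b=\lceil(\log n)^2\rceil,\quad g=\lceil2\gamma^{-1}\log n\rceil,\quad\nu=\lfloor n/(b+g)\rfloor,\quad\lambda=\log\frac{(1+\delta)\tau}{k}.$$
Since $T/n\to1$, we have $(1-3\varepsilon)Tw\ge(1+\delta)\tau$ for large $n$. Moreover,
$$
(1-e^{-\lambda})(1+\delta)\tau-\lambda k=I((1+\delta)\tau,k)\ge h_*+\int_\tau^{(1+\delta)\tau}\Big(1-\frac\tau u\Big)du=h_*+c_\delta\tau .
$$
We may therefore take $H=h_*+c_\delta\tau\ge(1+c_\delta)h_*$.

The first term in (5) is $O(1/n)$. Since $\ell_*\le\max\{1,2bw/\varepsilon\}$, for large $n$ we have
$$H/\ell_*\ge\min\{h_*,\ \varepsilon c_\delta n/(8b)\}=h_*.$$
So the indices with $\ell_i=\ell_*$ contribute at most $\Delta ne^{-h_*}=o(1)$.

For $\ell_*<m\le b$, (4) shows that $O(bne^{-\gamma m})$ indices have $\ell_i=m$. Also,
$$\gamma m+H/m\ge2\sqrt{\gamma H}\ge\sqrt{1+c_\delta}\,\log n.$$
These indices thus contribute $O(b^2n^{1-\sqrt{1+c_\delta}})=o(1)$ in total.

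We have shown that $\mathrm P(R_{n,k}(S)>(1+\delta)r)\to0$, uniformly over $\mathcal P(\mu,a)$. Theorem 4 gives $\mathrm E[R_{n,k}(S)^{2p}]=O((\tau/n)^{2p/s})$, also uniformly. By the Cauchy–Schwarz inequality,
$$W_{n,k}(\infty)\le(1+\delta)^pr^p+o\big((\tau/n)^{p/s}\big).$$
Letting $\delta\downarrow0$ proves the upper bound.

**Lower bound.** Use the sequence constructed in Section A.3. By passing to subsequences, we may assume that $k/h_*\to\theta\in[0,\infty]$.

*Case $\theta=\infty$.* For each $\delta$, eventually $I((1+\delta)k,k)=c_\delta k>h_*$. Hence $\tau/k\to1$. Let $w=c_+r^s=(1-\delta)k/n$. The number of observations in $B(x_0,r)$ has mean at most $(1-\delta)k$, and its variance is at most
$$nw+2n\sum_{j\ge1}\min\{w,e^{-\gamma j}\}=O(k\log n)=o(k^2).$$
Chebyshev's inequality gives $\mathrm P(R_{n,k}(x_0)>r)\to1$. Now let $\delta\downarrow0$.

*Case $\theta<\infty$.* The function $I$ is continuous, homogeneous of degree one, and strictly increasing in its first argument. Hence $\tau/h_*\to\xi_\theta$, where $\xi_\theta>\theta$ solves $I(\xi_\theta,\theta)=1$.

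Fix $\xi\in(\theta,\xi_\theta)$. Choose $\delta\in(0,1)$ so small that $\theta'=\theta/(1+\delta)$ satisfies $I(\xi,\theta')<1$. Put
$$c_+r^s=\frac{\xi h_*}n,\qquad m=\Big\lceil\frac{\log n}{2\gamma}\Big\rceil,\qquad m'=\lceil(1+\delta)m\rceil .$$
Then $a_{m-1}\asymp n^{-1/2}$. For large $n$, Lemma 3 provides $K\ge n^{1/2-o(1)}$ balls, and the bound (9) equals
$$\Lambda=(\xi/2+o(1))\log n.$$

Call an active atom *long* if $L(z)>m'$, and *short* otherwise. The expected total number of long atoms is at most $na_{m'}=O(n^{(1-\delta)/2})=o(K)$. Hence, for large $n$, at least $K/2$ of the balls have an expected number of long atoms that is at most one.

Let $j=\lceil k/m'\rceil-1=(\theta'/2+o(1))\log n$. A ball with no long atom and at most $j$ short atoms holds at most $jm'<k$ observations. Long and short atoms are independent. By Stirling's formula, for each of the $K/2$ balls this event has probability at least
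$$
e^{-1}\,\mathrm P(\mathrm{Poisson}(\Lambda)\le j)\ge e^{-1-\Lambda}\frac{\Lambda^j}{j!}=n^{-I(\xi,\theta')/2+o(1)}.
$$
These events are independent across balls, and $Kn^{-I(\xi,\theta')/2+o(1)}\to\infty$. Therefore $\mathrm P(R_{n,k}(S)>r)\to1$, and
$$\mathrm E[R_{n,k}(S)^p]\ge(1-o(1))\Big(\frac{\xi h_*}{c_+n}\Big)^{p/s}.$$
Letting $\xi\uparrow\xi_\theta$ completes the proof. ∎
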